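\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[ISS and Leray's flux condition]{Input-to-state stability of the Navier--Stokes equations and Leray's flux condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

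\begin{abstract}
We study the planar Navier--Stokes equations with unit viscosity and smooth stationary Dirichlet data. The input is the body force, measured in $L^\infty(0,\infty;V')$, where $V$ is the energy space. If the flux through each boundary component vanishes, the energy method gives input-to-state stability with a linear gain, up to an additive constant. We show that this conclusion, and not just its proof, fails for large flux. In the annulus $a<|x|<b$ with flux $2\pi F\ge0$ into the hole, a linear gain exists if and only if $F<1+\pi^2/\log^2(b/a)$. From this value on, there are arbitrarily large smooth time-periodic solutions whose force is bounded by a power less than one of their size. The same holds in every smooth bounded domain that contains such an annulus centred in a hole. Whether a superlinear gain exists in the plane is left open. On an explicit Riemannian three-manifold we prove that input-to-state stability fails for every gain, although smooth solutions satisfy an integral input-to-state estimate.
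\end{abstract}

\maketitle

\section{Introduction}

A basic question about a dissipative system is how large its state can become under bounded disturbances. A system with state $x$ and input $u$ is \emph{input-to-state stable} (ISS) if
\begin{equation}\label{eq:ISS}
\|x(t)\|\le\beta(\|x(0)\|,t)+\gamma(\|u\|_{L^\infty(0,t)})
\end{equation}
for comparison functions $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$. It is \emph{integral input-to-state stable} (iISS) if the same holds with $\int_0^t\mu(\|u(s)\|)\,ds$, $\mu\in\mathcal K$, in place of the supremum norm. Both notions are due to Sontag \cite{So89,So98}; see \cite{MP} for the infinite-dimensional theory. The function $\gamma$ is called the \emph{gain}.

For linear systems with unbounded control operators, Jacob, Nabiullin, Partington and Schwenninger \cite{JNPS} identified iISS with ISS in an Orlicz norm. They also showed that ISS and iISS agree for parabolic diagonal systems with scalar input. Arora, Preu{\ss}ler and Schwenninger \cite{APS} have since proved this equivalence for all linear systems. The nonlinear case, listed as unclear in \cite[Table~1]{JNPS}, is different. In a convective equation a boundary input also multiplies the state, and for such bilinear terms Gronwall's lemma gives iISS, cf.\ \cite{HJS}. It does not tell us whether dissipation controls a large input that persists.

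We consider this question for the Navier--Stokes equations
\begin{equation}\label{eq:NS}
\partial_tv+v\cdot\nabla v-\Delta v+\nabla p=f,\qquad \dv v=0\ \text{ in }\Omega,\qquad v=g\ \text{ on }\Gamma=\partial\Omega .
\end{equation}
Incompressibility requires that the total flux of $g$ vanishes. If the flux through \emph{each} component of $\Gamma$ vanishes, then the method of Leray \cite{Le} and Hopf \cite{Ho} gives, for smooth stationary $g$ of any size,
\begin{equation}\label{eq:LH}
\|v(t)\|_{L^2}\le e^{-\alpha t}\|v(0)\|_{L^2}+C\bigl(1+\|f\|_{L^\infty(0,t;V')}\bigr),
\end{equation}
with $\alpha,C>0$ depending on $\Omega$ and $g$. Leray's problem is to remove the extra flux condition. Takeshita \cite{Ta} showed that the inequality behind Hopf's argument is false without it. Nevertheless, Korobkov, Pileckas and Russo \cite{KPR} obtained a priori bounds and existence for the \emph{stationary} planar problem with arbitrary fluxes; see \cite{Zh} for rough domains and forces. For the evolution problem with arbitrary fluxes, global weak solutions exist, see e.g.\ \cite{FKS}, but the energy estimates grow exponentially in time. In view of \cite{KPR} one may expect that this is a defect of the method, at least in the plane.

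We show that \eqref{eq:LH} itself is false. In an annulus with flux into the hole, it fails \emph{exactly} at the flux where the energy method stops working (Theorem \ref{thm:annulus}). The failure is caused by smooth time-periodic solutions, and it occurs in every domain that contains a suitable annulus (Theorem \ref{thm:main}). To our knowledge this is the first counterexample to \eqref{eq:LH} for the Dirichlet problem in a bounded Euclidean domain. We exclude all gains of order $s^{1+\delta}$ for some $\delta>0$. We do not decide whether a faster growing gain exists in the plane. On a curved three-dimensional manifold we can exclude every gain (Theorem \ref{thm:manifold}). Table \ref{tab} summarizes the results.

\begin{table}[ht]
\centering
\def\arraystretch{1.3}
\begin{tabular}{l||c|c|c}
range of the flux input $u$ & iISS & ISS, linear gain & ISS, some gain\\
\hline\hline
annulus, $0\le u\le F$, where $F<F_*$ & yes & yes & yes\\
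annulus, $0\le u\le F$, where $F\ge F_*$ & yes & no & open\\
manifold of Section \ref{sec:manifold}, $u\in\R$ & yes & no & no
\end{tabular}
\medskip
\caption{Here $F_*=1+\pi^2/\log^2(b/a)$. The first two rows refer to Example \ref{ex:scalar}, the last one to smooth solutions.}
\label{tab}
\end{table}

The idea is as follows. A vortex that is drawn towards a hole gains energy. At the critical flux this gain equals the viscous loss, but gain and loss occur at different radii. We move energy between these radii by short wave pulses. Each pulse is created as a fine spiral, which is very small in $V'$. The vortex unwinds and amplifies the spiral, and then winds it up again. While the wave is large, its skewed profile carries kinetic energy in the radial direction.

Several ingredients have predecessors. The transient amplification is Orr's mechanism \cite{Orr}, and we use sheared coordinates as in \cite{BM}. Shnirelman \cite{Sh} connected parallel Euler flows of equal energy and momentum by forces that are small in $L^1(0,T;L^2)$. This is the closest earlier idea, but here the force has to be smaller than the viscous term at every instant. Producing a stress by oscillations is the basic step of convex integration \cite{DS}, and third moments are used to prescribe an energy flux in \cite{Is,DK}.

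In Section \ref{sec:setting} we fix the setting and determine the range of the energy method. Section \ref{sec:main} contains the planar results and Section \ref{sec:manifold} the curved example. Some consequences are collected in Section \ref{sec:examples}, and open questions in Section \ref{sec:outlook}.

\section{Stability notions for the Navier--Stokes equations}\label{sec:setting}

\subsection{The setting and definitions}
Let $\Omega\subset\R^2$ be a bounded domain with smooth boundary $\Gamma$ and outer normal $n$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and put
\[
V=\{\varphi\in H^1_0(\Omega)^2\mid\dv\varphi=0\},\qquad\|\varphi\|_V=\|\nabla\varphi\|=\|\curl\varphi\| .
\]
Let $H$ be the closure of $V$ in $L^2$, and $V'$ the dual of $V$. Gradients vanish in $V'$, and $\|\dv S\|_{V'}\le\|S\|$ for matrix fields $S$.

The datum $g\in C^\infty(\Gamma)^2$ is independent of time and satisfies $\int_\Gamma g\cdot n=0$. Hence it has a solenoidal extension $\bar g\in C^\infty(\overline\Omega)^2$. For $v(0)\in\bar g+H$ and $f\in L^2_{loc}([0,\infty);V')$ there is a unique $v$ with
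\[
v-\bar g\in C([0,\infty);H)\cap L^2_{loc}([0,\infty);V)
\]
that satisfies \eqref{eq:NS} in $V'$. This is the standard planar theory, cf.\ \cite[Ch.~III]{Te}. We denote the resulting system with input $f$ by $\Sigma(\Omega,g)$.

As usual, $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\mathcal K_\infty$ of the unbounded ones. A function in $\mathcal{KL}$ is of class $\mathcal K$ in its first argument and decreases to $0$ in its second. Since $g$ is fixed and need not be small, we allow an additive constant in \eqref{eq:ISS}.

\begin{definition}
The system $\Sigma(\Omega,g)$ is \emph{practically ISS with gain} $\gamma\in\mathcal K_\infty$ if there are $\beta\in\mathcal{KL}$ and $c_0\ge0$ such that all solutions satisfy
\[
\|v(t)\|\le\beta(\|v(0)\|,t)+\gamma(\|f\|_{L^\infty(0,t;V')})+c_0,\qquad t\ge0 .
\]
The gain is \emph{linear} if $\gamma(s)=Cs$.
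\end{definition}

We use polar coordinates $(r,\theta)$ and write $w=w^re_r+w^\theta e_\theta$. Subscripts on scalar functions denote derivatives, and $\nabla^\perp\psi=-r^{-1}\psi_\theta e_r+\psi_re_\theta$. For $0<a<b$ let
\[
\cR(a,b)=\{a<r<b\},\qquad F_*(a,b)=1+\frac{\pi^2}{\log^2(b/a)} .
\]

\subsection{The range of the energy method}

\begin{lemma}\label{lem:hardy}
If $\Omega\subset\cR(a,b)$, then
\[
F_*(a,b)\int_\Omega\frac{(w^\theta)^2-(w^r)^2}{r^2}\le\|\nabla w\|^2,\qquad w\in V .
\]
\end{lemma}

\begin{proof}
Extend $w$ by zero to $\cR(a,b)$ and put $\xi=\log r$. Both sides split over the Fourier modes in $\theta$. For the mode $0$ we have $w^r=0$, and the claim reads
\[
F_*\int(w^\theta)^2\,d\xi\le\int(\partial_\xi w^\theta)^2+(w^\theta)^2\,d\xi .
\]
This is Poincar\'e's inequality on an interval of length $\log(b/a)$. A mode $k\ne0$ has the form $\nabla^\perp(r\phi(\xi)e^{ik\theta})$ with $\phi\in H^2_0$. Here the claim reads
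\[
F_*\int|\phi'|^2+(1-k^2)|\phi|^2\,d\xi\le\int|\phi''|^2+2(1+k^2)|\phi'|^2+(k^2-1)^2|\phi|^2\,d\xi ,
\]
which follows from Poincar\'e's inequality for $\phi'$.
\end{proof}

The next statement is the classical argument, with the constant of Lemma \ref{lem:hardy}.

\begin{proposition}\label{prop:energy}
Let $\Omega\subset\cR(a,b)$ have exactly one hole, which contains the origin. Let $2\pi F$ be the integral of $g\cdot n$ over the boundary of the hole. If $0\le F<F_*(a,b)$, then \eqref{eq:LH} holds for some $\alpha,C>0$.
\end{proposition}

\begin{proof}
The datum $g+Fe_r/r$ has zero flux through both components of $\Gamma$. By Hopf's lemma \cite[Sec.~IX.4]{Ga}, for each $\eta>0$ it has a solenoidal extension $h\in H^1$ with $|\int(w\cdot\nabla h)\cdot w|\le\eta\|\nabla w\|^2$ for all $w\in V$. Put $\tilde g=h-Fe_r/r$ and $w=v-\tilde g$. Then
\[
\frac12\frac d{dt}\|w\|^2+\|\nabla w\|^2
=F\int\frac{(w^\theta)^2-(w^r)^2}{r^2}-\int(w\cdot\nabla h)\cdot w+(f+\Delta\tilde g-\tilde g\cdot\nabla\tilde g,w).
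\]
Choose $\eta<1-F/F_*$ and apply Lemma \ref{lem:hardy} and the inequalities of Young, Poincar\'e and Gronwall.
\end{proof}

\section{The flux threshold for a linear gain}\label{sec:main}

The following two theorems are our main results.

\begin{theorem}\label{thm:annulus}
Let $\Omega=\cR(a,b)$ and suppose that $F=\frac1{2\pi}\int_{r=a}g\cdot n\ge0$. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $F<F_*(a,b)$.
\item Estimate \eqref{eq:LH} holds for some $\alpha,C>0$.
\item $\Sigma(\Omega,g)$ is practically ISS with a linear gain.
\item There is $C$ such that $\min_t\|v(t)\|\le C(1+\|f\|_{L^\infty(0,1;V')})$ for all smooth solutions $(v,f)$ of period $1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:main}
Suppose that $0\notin\overline\Omega$, that $\cR(a,b)\subset\Omega$, and that
\[
F:=\frac1{2\pi}\int_{\Gamma\cap\{r\le a\}}g\cdot n\ \ge\ F_*(a,b).
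\]
Then there are $\delta\in(0,1)$ and smooth solutions $(v_k,f_k)$ of \eqref{eq:NS} with period $1$ such that
\[
\min_t\|v_k(t)\|\to\infty\qquad\text{and}\qquad\|f_k\|_{L^\infty(0,1;V')}\le\min_t\|v_k(t)\|^{1-\delta}.
\]
In particular, $\Sigma(\Omega,g)$ is not practically ISS with any gain satisfying $\gamma(s)=O(s^{1+\delta})$ as $s\to\infty$.
\end{theorem}

Both theorems are proved at the end of the section. Until then we assume the hypotheses of Theorem \ref{thm:main}. After decreasing $b$ we may suppose that $F=F_*(a,b)$. We put $\cR=\cR(a,b)$ and $\Omega_0=\Omega\setminus\overline\cR$.

The construction depends on a small number $\varepsilon$ and a large integer $N$. We write
\[
X\lesssim Y\quad\text{if}\quad X\le C\varepsilon^{-C}Y .
\]
Here and below, $C$ is independent of $\varepsilon$, $N$ and time. At the end $\varepsilon$ will be a small negative power of $N$. Finally, let
\[
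x\odot y=x\otimes y+y\otimes x,\qquad E=r^{-2}\,e_r\odot e_\theta .
\]
Then $\dv(\sigma E)=r^{-2}\sigma'e_\theta$ for radial functions $\sigma$. In particular, $\dv E=0$ in $\Omega$.

\subsection{The vortex}
Define
\[
\Lambda(r)=\frac1r\sin\Bigl(\pi\frac{\log(r/a)}{\log(b/a)}\Bigr),\qquad v_*=r\Lambda e_\theta\ \text{ in }\cR,\qquad v_*=0\ \text{ elsewhere}.
\]
Then $v_*\in V$. The derivative $\Lambda'$ has exactly one zero $r_*$ in $[a,b]$. It is simple and lies in $(a,b)$. Let $I_1=(a,r_*)$, $I_2=(r_*,b)$ and
\[
K_\varepsilon=\{r\in[a,b]\mid\dist(r,\{a,r_*,b\})\ge\varepsilon\}.
\]
On $K_\varepsilon$ we have $|\Lambda'|\ge\varepsilon/C$. Let $\chi_\varepsilon$ be a cut-off function supported in $K_\varepsilon$ and equal to $1$ on $K_{2\varepsilon}$. All spatial cut-off functions take values in $[0,1]$ and have $j$-th derivatives of size $O(\varepsilon^{-j})$.

\begin{lemma}\label{lem:vortex}
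There are a constant $c$ and, for small $\varepsilon$, a smooth solenoidal extension $g_\varepsilon$ of $g$ and a smooth function $\tau(r)$ supported in $K_{2\varepsilon}$ with the following properties. The functions $g_\varepsilon$, $\tau$ and each of their derivatives are $\lesssim1$,
\begin{equation}\label{eq:nowork}
\int_{I_1}\tau\Lambda'\,dr=\int_{I_2}\tau\Lambda'\,dr=0,
\end{equation}
and
\begin{equation}\label{eq:vortex}
\bigl\|\dv(g_\varepsilon\odot v_*)-\Delta v_*+\dv\bigl((\tau-c\,1_{\Omega_0})E\bigr)\bigr\|_{V'}\le C\varepsilon^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $J=r^3\Lambda'+Fr^2\Lambda$ on $(a,b)$. Since $F=F_*(a,b)$, an integration by parts and the substitution $\xi=\log r$ give
\[
\int_a^bJ\Lambda'\,dr=\int_a^br^3\Lambda'^2\,dr-F\int_a^br\Lambda^2\,dr=0 .
\]
Put $c=\Lambda(r_*)^{-1}\int_{I_1}J\Lambda'\,dr$. Then $(J-c)\Lambda'$ has integral zero over both $I_1$ and $I_2$. Thus $\chi_{2\varepsilon}(J-c)$ satisfies \eqref{eq:nowork} up to errors $O(\varepsilon)$. We remove these errors by adding $O(\varepsilon)$ multiples of two fixed bump functions, one in each interval. This defines $\tau$, and
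\[
\|\tau-(J-c)\|_{L^2(a,b)}\le C\varepsilon^{1/2}.
\]

The field $\bar g+Fe_r/r$ has zero flux through the circles in $\cR$ centred at $0$. So it equals $\nabla^\perp\phi$ for some $\phi\in C^\infty(\overline\cR)$. Put $g_\varepsilon=\bar g-\nabla^\perp(\tilde\chi\phi)$, where the cut-off function $\tilde\chi\in C_c^\infty(a,b)$ equals $1$ on $[a+\varepsilon,b-\varepsilon]$. For these radii $g_\varepsilon=-Fe_r/r$. In the rest of $\cR$ we have $|g_\varepsilon|\le C/\varepsilon$ and $|v_*|\le C\varepsilon$. Hence
\[
\|g_\varepsilon\odot v_*+Fr^2\Lambda\,1_\cR E\|\le C\varepsilon^{1/2}.
\]
Moreover, $\Delta v_*=\dv(\nabla v_*+\nabla v_*^T)=\dv(r^3\Lambda'\,1_\cR E)$. Up to an error $O(\varepsilon^{1/2})$, the expression in \eqref{eq:vortex} is therefore
\[
\dv\bigl((\tau-J+c)1_\cR E\bigr)-c\dv E .
\]
The first term is $O(\varepsilon^{1/2})$ in $V'$ and the second is zero.
\end{proof}

It remains to produce the stresses $\tau E$ and $-c\,1_{\Omega_0}E$ by the nonlinearity.

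\subsection{Pulses that transport energy}
We write $\av{\cdot}$ for the mean over $\theta$ and $\Pi X=X-\av X$. The symbol $\partial_\theta^{-1}$ denotes the primitive with mean zero.

\begin{lemma}\label{lem:dual}
Let $h$ be a smooth field on $\overline\cR$, extended by zero to $\Omega$. Suppose that $\Pi h^r$ and $\Pi h^\theta$ have compact support in $\cR$ and period $2\pi/m$ in $\theta$, where $m\in\mathbb N$. Then
\[
\|h\|_{V'}\le C\bigl(\|\av{h^\theta}\|_\infty+m^{-2}\|\Pi\curl h\|_\infty\bigr).
\]
\end{lemma}

\begin{proof}
The field $\av{h^r}e_r$ is a gradient in $\Omega$. Subtracting it and $\nabla(r\partial_\theta^{-1}\Pi h^\theta)$ from $h$ leaves $\av{h^\theta}e_\theta+\phi e_r$, where $\av\phi=0$ and $\phi_\theta=-r\Pi\curl h$. For $\varphi\in V$ we have $\int\phi\varphi^r=-\int(\partial_\theta^{-1}\phi)\,\partial_\theta\varphi^r$, and $|\partial_\theta^{-1}\phi|\le Cm^{-2}\|\phi_\theta\|_\infty$.
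\end{proof}

The following proposition is the main step. It concerns the Euler equations, whose time variable we call $s$.

\begin{proposition}\label{prop:pulse}
For every integer $N\ge2$ there is a Lipschitz function $U\colon\R\to V$ of period $2N^3$, with values supported in $\overline\cR$, such that for almost all $s$
\[
\|U-v_*\|_V\lesssim N^{-1},\qquad
\bigl\|\partial_sU+U\cdot\nabla U-N^{-12}\dv(\tau E)\bigr\|_{V'}\lesssim N^{-13}.
\]
\end{proposition}

\begin{proof}
Put $T=N^3$ and $[s]=1+|s|$.

\emph{Step 1: Profiles.} A \emph{profile} is a smooth function $X(r,z,s)$, defined for $|s|\le T$, that is $2\pi$-periodic in $z$ and vanishes for $r\notin K_\varepsilon$. For a weight $\rho=\rho(N,s)$ we write $X=\cO(\rho)$ if $X$ and each of its derivatives in $(r,z,s)$ are $\lesssim\rho$. The constants may depend on the order of the derivative. Only finitely many orders will be used.

A profile defines a function of $(r,\theta,s)$ through
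\[
z=N^2(\theta-s\Lambda(r)).
\]
Means over $\theta$ and over $z$ then agree. The operators $\partial_\theta$, $\partial_r$ and $\partial_s+\Lambda\partial_\theta$ act on profiles as
\[
N^2\partial_z,\qquad\partial_r-N^2s\Lambda'\partial_z\qquad\text{and}\qquad\partial_s,
\]
respectively. Subscripts on $A$, $B$, $G$, $Y$ below refer to the variables $(r,z,s)$, and subscripts on $\psi$, $\omega$ to $(r,\theta,s)$.

Let $q=r^{-2}+s^2\Lambda'^2$. Since $|\Lambda'|\ge\varepsilon/C$ on $K_\varepsilon$, division by $q$ maps $\cO(\rho)$ into $\cO(\rho[s]^{-2})$. Given a profile $G=\cO(1)$ with $\av G=0$, define
\[
A=q^{-1}\partial_z^{-2}G=\cO([s]^{-2}),\qquad\psi=N^{-5}A,\qquad w=\nabla^\perp\psi,\qquad\omega=\Delta\psi .
\]
Then
\begin{equation}\label{eq:w}
w^r=-N^{-3}r^{-1}A_z,\qquad w^\theta=N^{-3}(N^{-2}A_r-s\Lambda'A_z).
\end{equation}
Furthermore, $\omega=N^{-1}B$ with $B=G+N^{-2}\cL G$, where
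\[
\cL G=-2s\Lambda'A_{rz}-s(\Lambda''+r^{-1}\Lambda')A_z+N^{-2}(A_{rr}+r^{-1}A_r)=\cO(1).
\]
The wave $w$ transmits a torque $\cT$ and changes the mean angular velocity by $\lambda$, where
\begin{equation}\label{eq:torque}
\cT=r^2\av{w^rw^\theta}=\cO(N^{-6}[s]^{-3}),\qquad\lambda=-r^{-3}\int_0^s\cT_r\,ds'=\cO(N^{-6}).
\end{equation}
Let $M=v_*+r\lambda e_\theta$, let $\zeta=\curl M$ in $\cR$, and consider the Euler residual
\[
\mathcal E=\partial_s(M+w)+(M+w)\cdot\nabla(M+w).
\]
By \eqref{eq:torque}, $\av{\mathcal E^\theta}=r\lambda_s+r^{-2}\cT_r=0$. The oscillating part of its curl is
\begin{equation}\label{eq:vort}
e:=\Pi\curl\mathcal E=\omega_s+(\Lambda+\lambda)\omega_\theta+w^r\zeta_r+\Pi(w\cdot\nabla\omega).
\end{equation}
In the last term the factors $s\Lambda'$ cancel, since
\begin{equation}\label{eq:jac}
w\cdot\nabla\omega=N^{-4}r^{-1}(A_rB_z-A_zB_r)=\cO(N^{-4}[s]^{-2}).
\end{equation}
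Thus $Ne=B_s+\cN(G)$, where
\[
\cN(G)=N^2\lambda B_z-N^{-2}r^{-1}\zeta_rA_z+N^{-3}r^{-1}\Pi(A_rB_z-A_zB_r).
\]
We have $\cN(G)=\cO(N^{-4}+N^{-2}[s]^{-2})$. As $T=N^3$, this gives $\int_0^s\cN(G)=\cO(N^{-1})$.

\emph{Step 2: An approximate solution.} Let $Q(r)=\int_a^r\tau\Lambda'$. By \eqref{eq:nowork}, $Q$ is supported in $K_{2\varepsilon}$. Let $Y(r,z)$ be the function of mean zero with
\[
Y_z=\chi_\varepsilon(r)\cos z+\frac{32\,|\Lambda'|\,Q}{3\pi r^3}\cos2z .
\]
Then $Y=\cO(1)$. Since $\av{\cos^2z\cos2z}=1/4$ and $\chi_\varepsilon=1$ on the support of $Q$,
\begin{equation}\label{eq:skew}
\av{YY_zY_{zz}}=-\tfrac12\av{Y_z^3}=-\frac{4|\Lambda'|Q}{\pi r^3}.
\end{equation}
Define profiles of mean zero by
\[
G_0=Y_{zz},\qquad G_{j+1}=G_0-N^{-2}\cL G_j-\int_0^s\cN(G_j)\,ds' .
\]
The map $\cL$ is linear, and $\cN$ is a sum of linear, bilinear and trilinear expressions in $G$. Hence the bounds of Step 1 also apply to differences, and each iteration gains a factor $N^{-1}$. By induction,
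\[
G_j=\cO(1),\qquad G_{j+1}-G_j=\cO(N^{-j-1}).
\]
From now on $G=G_8$. Then $Ne=\partial_s(G_8-G_9)$ and $G_s=-N^{-2}\partial_s\cL G_7-\cN(G_7)$. Therefore
\begin{equation}\label{eq:G}
e=\cO(N^{-10}),\qquad G-Y_{zz}=\cO(N^{-1}),\qquad G_s=\cO(N^{-2}).
\end{equation}

\emph{Step 3: The net torque.} We claim that
\begin{equation}\label{eq:net}
\int_{-T}^T\cT\,ds=2N^{-9}\tau+\cO(N^{-10}).
\end{equation}
This is much smaller than $\cT$ itself, so we obtain it from the local energy balance. Integration by parts in $\theta$ gives $\av{\psi w^r}=0$ and $\cT=r\av{\psi\psi_{r\theta}}$, as well as
\begin{align*}
-r\av{\psi\omega_s}&=\tfrac r2\partial_s\av{|w|^2}-\partial_r\bigl(r\av{\psi\psi_{rs}}\bigr),\\
-r\av{\psi\omega_\theta}&=-\cT_r,\\
-r\av{\psi\,w\cdot\nabla\omega}&=\partial_r\av{\psi\psi_\theta\omega}.
\end{align*}
Multiplying \eqref{eq:vort} by $-r\psi$ and averaging, we find
\begin{equation}\label{eq:balance}
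\tfrac r2\partial_s\av{|w|^2}+(\Lambda'+\lambda_r)\cT+\cQ_r=-r\av{\psi e},
\end{equation}
with the energy flux
\[
\cQ=\av{\psi\psi_\theta\omega}-r\av{\psi\,(\partial_s+\Lambda\partial_\theta)\psi_r}-\lambda\cT .
\]
In terms of profiles,
\[
\cQ=N^{-9}\av{AA_zB}-N^{-10}r\av{AA_{rs}}+N^{-8}rs\Lambda'\av{AA_{zs}}-\lambda\cT .
\]
Since $\av{AA_z}=0$, the derivative of $q^{-1}$ does not contribute to the third term. By \eqref{eq:G},
\[
\av{AA_{zs}}=q^{-2}\av{\partial_z^{-2}G\;\partial_z^{-1}G_s}=\cO(N^{-2}[s]^{-4}).
\]
Using \eqref{eq:torque} and \eqref{eq:G} for the other terms, we get
\[
\cQ=N^{-9}q^{-2}\av{YY_zY_{zz}}+\cO(N^{-10}[s]^{-3}).
\]
Now $\int_\R q^{-2}\,ds=\pi r^3/(2|\Lambda'|)$, and the part $|s|>T$ of this integral is $\cO(T^{-3})$ on $K_\varepsilon$. So \eqref{eq:skew} yields
\[
\int_{-T}^T\cQ\,ds=-2N^{-9}Q+\cO(N^{-10}).
\]
Integrate \eqref{eq:balance} over $[-T,T]$. By \eqref{eq:w}, $\av{|w|^2}=\cO(N^{-12})$ at $s=\pm T$. The integrals of $\lambda_r\cT$ and $r\av{\psi e}$ are $\cO(N^{-12})$ as well. Hence
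\[
\Lambda'\int_{-T}^T\cT\,ds=2N^{-9}Q'+\cO(N^{-10}).
\]
Since $Q'=\tau\Lambda'$, division by $\Lambda'$ proves \eqref{eq:net}.

\emph{Step 4: Periodic repetition.} By \eqref{eq:torque} and \eqref{eq:net},
\begin{equation}\label{eq:L}
L:=\frac{M(-T)-M(T)}{2T}=\bigl(N^{-12}r^{-2}\tau'+\cO(N^{-13})\bigr)e_\theta .
\end{equation}
Let $\vartheta(s)=\vartheta_0(s/T)$, where $\vartheta_0\in C_c^\infty(-1,1)$ equals $1$ on $[-\frac12,\frac12]$. Put
\[
U=M+sL+\vartheta w,\qquad|s|\le T .
\]
Then $U(-T)=U(T)$, and we extend $U$ periodically. The first estimate of the proposition follows from $\|w\|_V=\|\omega\|\lesssim N^{-1}$, \eqref{eq:torque} and \eqref{eq:L}.

For a field $X=\sigma(r)e_\theta$, the term $X\cdot\nabla X$ is a gradient. Therefore, in $V'$,
\begin{align*}
\partial_sU+U\cdot\nabla U-L={}&\vartheta\mathcal E+(1-\vartheta)\partial_sM+\vartheta'w\\
&+(\vartheta^2-\vartheta)\,w\cdot\nabla w+s\vartheta\dv(L\odot w).
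\end{align*}
We estimate the five terms in $V'$. The second, third and fourth vanish unless $|s|\ge T/2$.
\begin{itemize}
\item Lemma \ref{lem:dual} with $m=N^2$ and \eqref{eq:G} give $\|\mathcal E\|_{V'}\lesssim N^{-14}$.
\item By \eqref{eq:torque}, $|(1-\vartheta)\partial_sM|\lesssim N^{-6}T^{-3}=N^{-15}$.
\item Since $\|w\|_{V'}\le\|\psi\|$, we have $\|\vartheta'w\|_{V'}\lesssim T^{-1}N^{-5}T^{-2}=N^{-14}$.
\item For $|s|\ge T/2$, the mean angular component $r^{-2}\cT_r$ of $w\cdot\nabla w$ is $\lesssim N^{-15}$. Its curl $w\cdot\nabla\omega$ is $\lesssim N^{-10}$ by \eqref{eq:jac}. Lemma \ref{lem:dual} gives $\|w\cdot\nabla w\|_{V'}\lesssim N^{-14}$.
\item By \eqref{eq:w}, $|sw|\lesssim N^{-3}$. Hence $\|sL\odot w\|\lesssim N^{-15}$.
\end{itemize}
Together with \eqref{eq:L} and $r^{-2}\tau'e_\theta=\dv(\tau E)$, this proves the second estimate.
\end{proof}

\subsection{Waves in the fluid at rest}
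Outside the ring, a stationary spiral wave carries the constant torque to the walls.

\begin{lemma}\label{lem:spiral}
For every integer $N\ge2$ there is a solenoidal field $y\in C_c^\infty(\Omega_0)^2$ with $\|y\|_V\lesssim N^7$ and
\[
\|N^{-12}\dv(y\otimes y)+c\dv(1_{\Omega_0}E)\|_{V'}\le C\varepsilon^{1/2}+C\varepsilon^{-C}N^{-1}.
\]
\end{lemma}

\begin{proof}
If $c=0$ or $\Omega_0=\emptyset$, take $y=0$. Otherwise let $\iota=\operatorname{sign}c$. Let $\chi\in C_c^\infty(\Omega_0)$ be a cut-off function that equals $1$ at distance at least $\varepsilon$ from $\Gamma\cup\partial\cR$. Put
\[
\phi=\theta+\iota\log r,\qquad\nu=\nabla^\perp\phi,\qquad y=\sqrt{2|c|}\,N^5\,\nabla^\perp(\chi\sin N\phi).
\]
The bound on $\|y\|_V$ is clear. Up to an error that is pointwise $\lesssim N^{-1}$,
\[
N^{-12}y\otimes y=|c|\chi^2(1+\cos2N\phi)\,\nu\otimes\nu .
\]
Since $\nu\cdot\nabla\phi=0$, the divergence of the oscillating part is $|c|\cos(2N\phi)\dv(\chi^2\nu\otimes\nu)$. One integration by parts in $\theta$ shows that it is $\lesssim N^{-1}$ in $V'$.

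Moreover, $\nu\otimes\nu=r^{-2}I-\iota E$, and the first summand only produces a gradient. What remains is $-c\dv(\chi^2E)$. Finally, $\|\chi^2-1_{\Omega_0}\|\le C\varepsilon^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $N$ be even, put $W=N^{12}$ and define
\[
v(t)=g_\varepsilon+W\,U(Wt)+y,\qquad f=\partial_tv+v\cdot\nabla v-\Delta v\in L^\infty(\R;V').
\]
Then $v$ is solenoidal and equals $g$ on $\Gamma$. It has period $2N^{-9}$, and hence also period $1$. Since $U$ and $y$ have disjoint supports,
\begin{align*}
f={}&W^2\bigl[\partial_sU+U\cdot\nabla U-W^{-1}\dv(\tau E)\bigr]\\
&+W\bigl[\dv(g_\varepsilon\odot v_*)-\Delta v_*+\dv((\tau-c\,1_{\Omega_0})E)\bigr]\\
&+W\bigl[W^{-1}\dv(y\otimes y)+c\dv(1_{\Omega_0}E)\bigr]\\
&+W\bigl[\dv(g_\varepsilon\odot(U-v_*))-\Delta(U-v_*)\bigr]\\
&+\dv(g_\varepsilon\odot y)-\Delta y+g_\varepsilon\cdot\nabla g_\varepsilon-\Delta g_\varepsilon .
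\end{align*}
By Proposition \ref{prop:pulse} and Lemmas \ref{lem:vortex} and \ref{lem:spiral}, there is $C_1\ge1$ such that
\[
\|f\|_{L^\infty(\R;V')}\le C_1W\bigl(\varepsilon^{1/2}+\varepsilon^{-C_1}N^{-1}\bigr),\qquad
\|v(t)-Wv_*\|\le C_1W\varepsilon^{-C_1}N^{-1}.
\]
Choose $\varepsilon=N^{-1/(C_1+1)}$ and $0<\delta<1/(24C_1+24)$. Then $\|v(t)\|/W\to\|v_*\|>0$ uniformly in $t$, and $\|f\|_{L^\infty(\R;V')}=o(W^{1-\delta})$ as $N\to\infty$.

To obtain smooth solutions, fix $N$. Mollify $v-g_\varepsilon$ in time and project it onto finitely many Stokes eigenfunctions. This operation commutes with the time derivative and the Stokes operator, and it does not increase the norm of $L^\infty(\R;V')$. It converges strongly to the identity on continuous periodic functions with values in $V$ or $V'$. All remaining terms of the equation define a continuous map from $V$ to $V'$. Hence the norm of the force increases by an arbitrarily small amount, and the first assertion follows.

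Suppose that $\Sigma(\Omega,g)$ is practically ISS with gain $\gamma$. By periodicity, letting $t\to\infty$ gives
\[
\min_t\|v_k(t)\|\le\gamma(\|f_k\|_{L^\infty(0,1;V')})+c_0 .
\]
Since $(1-\delta)(1+\delta)<1$, this excludes $\gamma(s)=O(s^{1+\delta})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:annulus}]
Proposition \ref{prop:energy} gives (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is clear. Letting $t\to\infty$ along a periodic solution shows (iii) $\Rightarrow$ (iv). If (i) fails, then (iv) fails by Theorem \ref{thm:main}.
\end{proof}

\section{Loss of ISS on a curved manifold}\label{sec:manifold}

The pulses of Section \ref{sec:main} need a force that grows with the solution. In curved geometry an oscillating flux can drive a solution to infinity with no force at all. The averaging mechanism resembles the anisotropic kinetic alpha effect of \cite{FSS}.

Let $\mathcal M=[0,2\pi]\times\T^2$, with coordinates $(\xi,y^1,y^2)$ and metric $\mathsf g=d\xi^2+\mathsf G_{ij}(\xi)\,dy^idy^j$, where
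\[
\mathsf G(\xi)=e^{\xi\mathsf J}\begin{pmatrix}\sqrt2+1&0\\0&\sqrt2-1\end{pmatrix}e^{-\xi\mathsf J},\qquad\mathsf J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
With the usual viscous stress $2\operatorname{Def}v$ and a scalar input $u$, the equations are
\begin{equation}\label{eq:NSM}
\partial_tv+\nabla_vv+\nabla p=2\dv\operatorname{Def}v,\qquad\dv v=0,\qquad v|_{\partial\mathcal M}=u(t)\,\partial_\xi .
\end{equation}
Since $\det\mathsf G=1$, the field $\partial_\xi=\nabla\xi$ is solenoidal. We take $x=v-u\,\partial_\xi$ as the state.

\begin{theorem}\label{thm:manifold}
For system \eqref{eq:NSM} the following holds.
\begin{enumerate}[label=(\roman*)]
\item The smooth solutions satisfy an iISS estimate in $L^2(\mathcal M)$ with $\mu(s)=s$.
\item There are a smooth periodic input of mean zero and a global smooth solution with $\limsup_{t\to\infty}t^{-1}\log\|x(t)\|>0$.
\end{enumerate}
In particular, \eqref{eq:ISS} does not hold for any gain.
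\end{theorem}

\begin{proof}
(i) The term $\dot u\,\partial_\xi$ is a gradient and $\nabla_{\partial_\xi}\partial_\xi=0$. Testing with $x$ and using Korn's inequality gives
\[
\tfrac12\tfrac d{dt}\|x\|^2+\alpha\|x\|^2\le C|u|(\|x\|^2+\|x\|)
\]
for some $\alpha>0$. With $Z=C\int_0^t|u|$ we get $\|x(t)\|\le e^Z(e^{-\alpha t}\|x(0)\|+Z)$. The inequality
\begin{equation}\label{eq:split}
Xe^Z\le X+X^2+(e^Z-1)^2,\qquad X,Z\ge0,
\end{equation}
turns this into an iISS estimate.

(ii) We look for $x=x^i(\xi,t)\,\partial_{y^i}$ and put $m=\mathsf Gx\in\R^2$. The $\xi$-component of \eqref{eq:NSM} depends only on $(\xi,t)$ and is absorbed by the pressure. Pairing \eqref{eq:NSM} with the Killing fields $\partial_{y^i}$ gives
\begin{equation}\label{eq:m}
m_t+u\,m_\xi=(m_\xi-\mathsf Km)_\xi,\qquad m(0,t)=m(2\pi,t)=0 .
\end{equation}
Here $\mathsf K=\mathsf G'\mathsf G^{-1}=(I-\mathsf G^2)\mathsf J$, because $\mathsf G\mathsf J\mathsf G=\mathsf J$. Explicitly,
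\[
\mathsf K(\xi)=-2\mathsf J-2\sqrt2\begin{pmatrix}\cos2\xi&\sin2\xi\\\sin2\xi&-\cos2\xi\end{pmatrix}\mathsf J .
\]
Let $2\rho\approx2.405$ be the first positive zero of the Bessel function $J_0$. For $k\in\mathbb N$ put $\sigma_k(t)=\rho\sin(2\pi kt)$ and $u=\dot\sigma_k$. By the choice of $\rho$, the time average of $\mathsf K(\eta+\sigma_k(t))$ equals $-2\mathsf J$ for every $\eta$.

Let $S_k$ be the time-one map of \eqref{eq:m} on $L^2(0,2\pi)^2$. It is compact by parabolic smoothing. Let $I_0=(\rho,2\pi-\rho)$. Define a compact operator $S$ by restricting to $I_0$, solving
\begin{equation}\label{eq:limit}
\hat m_t=\hat m_{\eta\eta}+2\mathsf J\hat m_\eta,\qquad\hat m|_{\partial I_0}=0,
\end{equation}
up to time $1$, and extending by zero. The substitution $\hat m=e^{-\eta\mathsf J}\phi$ turns \eqref{eq:limit} into $\phi_t=\phi_{\eta\eta}+\phi$. Since $|I_0|>\pi$, the operator $S$ has the isolated eigenvalue $\exp(1-\pi^2/|I_0|^2)>1$.

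We claim that $S_k\to S$ in norm. As $S$ is compact, it suffices to show that $m_k^0\rightharpoonup m^0$ implies $S_km_k^0\to Sm^0$. Let $m_k$ solve \eqref{eq:m} with initial value $m_k^0$. Put $\hat m_k(\eta,t)=m_k(\eta+\sigma_k(t),t)$, extended by zero to $\eta\in\R$. On the interval $(-\sigma_k,2\pi-\sigma_k)\supset I_0$ it solves
\[
\partial_t\hat m_k=\partial_\eta\bigl(\partial_\eta\hat m_k-\mathsf K(\eta+\sigma_k)\hat m_k\bigr).
\]
For every Lipschitz function $\chi(\eta)$ we obtain, uniformly in $k$,
\begin{equation}\label{eq:weighted}
\tfrac d{dt}\|\chi\hat m_k\|^2+\|\chi\,\partial_\eta\hat m_k\|^2\le C_\chi\|\hat m_k\|^2 .
\end{equation}
Taking $\chi=1$, we see that $\hat m_k$ is bounded in $L^\infty(0,1;L^2)\cap L^2(0,1;H^1(\R))$. Next let $\chi=(\rho-\eta)_+$ or $\chi=(\eta-2\pi+\rho)_+$. Then $\chi\hat m_k$ vanishes once in every time interval of length $1/k$. So \eqref{eq:weighted} gives $\|\chi\hat m_k(t)\|^2\le C/k$ for $1/k\le t\le1$. Together with the $H^1$ bound, this shows that $\hat m_k\to0$ in $L^2((0,1)\times(\R\setminus I_0))$.

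On $I_0$, the derivatives $\partial_t\hat m_k$ are bounded in $L^2(0,1;H^{-1})$. By the Aubin--Lions lemma, every subsequence has a further subsequence that converges in $L^2((0,1)\times\R)$. The limit $\hat m$ lies in $L^2(0,1;H^1_0(I_0))$. Since $\mathsf K(\eta+\sigma_k)\to-2\mathsf J$ in the weak-$*$ sense, it is the solution of \eqref{eq:limit} with initial value $m^0|_{I_0}$. The same bounds give $\hat m_k(1)\rightharpoonup\hat m(1)$. By \eqref{eq:weighted},
\[
\limsup_k\|\hat m_k(1)\|\le e^{C(1-t)}\|\hat m(t)\|\qquad\text{for almost all }t<1 .
\]
Letting $t\to1$ shows that $\hat m_k(1)\to\hat m(1)$ strongly. This proves the claim.

Isolated eigenvalues persist under small perturbations. Thus, for large $k$, the complexification of $S_k$ has an eigenvalue of modulus greater than $1$. The corresponding Floquet solution of \eqref{eq:m} is defined for all real times and is therefore smooth. Its real or imaginary part has the required growth.
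\end{proof}

\section{Some Examples}\label{sec:examples}

\begin{example}\label{ex:scalar}
Let $\Omega=\cR(a,b)$ and let the boundary datum be $-u(t)e_r/r$, where $u$ is a locally bounded scalar input. The field $e_r/r$ is a harmonic gradient. So the state $x=v+u\,e_r/r$ satisfies, in $V'$,
\[
\dot x=\Delta x-x\cdot\nabla x+u(t)\dv(x\odot e_r/r)+f ,
\]
and no derivative of $u$ occurs. The energy balance is
\[
\frac12\frac d{dt}\|x\|^2+\|\nabla x\|^2=u\int\frac{(x^\theta)^2-(x^r)^2}{r^2}+(f,x).
\]
With the first Stokes eigenvalue $\lambda_1$, Gronwall's lemma yields
\[
\|x(t)\|^2\le\exp\Bigl(\frac2{a^2}\int_0^t|u|\,ds\Bigr)\Bigl(e^{-\lambda_1t}\|x(0)\|^2+\int_0^t\|f\|_{V'}^2\,ds\Bigr).
\]
By \eqref{eq:split}, the system is iISS with respect to $(u,f)$, with no restriction on the flux.

Now restrict the inputs to $0\le u\le F$. If $F<F_*(a,b)$, Lemma \ref{lem:hardy} gives
\[
\|x(t)\|\le e^{-\alpha t}\|x(0)\|+C\|f\|_{L^\infty(0,t;V')}.
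\]
If $F\ge F_*(a,b)$, Theorem \ref{thm:main} with $u\equiv F$ shows that there is no ISS estimate that is linear in $f$, whatever its dependence on $u$.
\end{example}

\begin{example}
Let $\Omega$ be a fixed smooth, simply connected domain containing $0$, with the disc $\{r\le a\}$ removed. Let $2\pi F$ be the flux into this hole. If $0\le F\le1$, then \eqref{eq:LH} holds for every small $a$ by Proposition \ref{prop:energy}. If $F>1$, then \eqref{eq:LH} fails for all sufficiently small $a$ by Theorem \ref{thm:main}, because $F_*(a,b)\to1$ as $a\to0$. Thus $2\pi$ is the exact limiting flux for a small sink.
\end{example}

\begin{example}
Theorem \ref{thm:annulus} cannot be detected by rotationally symmetric flows. In the annulus, let $v=-Fe_r/r+r\Lambda(r,t)e_\theta$ with $\Lambda=0$ at $r=a,b$. For $f=0$ the equation is $r^3\Lambda_t=(r^3\Lambda_r+Fr^2\Lambda)_r$. Hence
\[
\frac12\frac d{dt}\int_a^br^{3+F}\Lambda^2\,dr=-\int_a^br^{3-F}\bigl((r^F\Lambda)_r\bigr)^2\,dr .
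\]
Adding a symmetric force, we obtain \eqref{eq:LH} within this class for every $F$.
\end{example}

\section{Conclusions and Outlook}\label{sec:outlook}

For the planar Navier--Stokes equations, a restriction on the fluxes is necessary for the classical energy estimate, although none is needed for stationary solvability. In an annulus with flux into the hole, we have found the exact range in which the gain from $L^\infty(0,\infty;V')$ is linear. On a curved manifold, flux separates iISS from ISS altogether.

Theorem \ref{thm:main} uses three of its hypotheses in an essential way: the flux enters the hole, a circle around the hole lies in the domain, and the force is measured in $V'$. We do not know what happens for large flux out of the hole, in domains without such a circle, or for forces measured in $L^\infty(0,\infty;L^2)$. We have not tried to optimize $\delta$. The main remaining question is the following.

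\medskip
\noindent\textbf{Question.} \emph{Is $\Sigma(\Omega,g)$ practically ISS with some gain, for every smooth bounded planar domain and every smooth $g$ of total flux zero?}
\medskip

By Theorem \ref{thm:main}, such a gain cannot be linear in general. By Theorem \ref{thm:manifold}, the corresponding statement for three-manifolds and time-periodic boundary data is false.

\end{document}
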